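\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}

\title{Entropy of Random Geometric Graphs on Typical Flat Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We use high moments of lattice point counts to study hard random geometric graphs (RGGs) with $n$ uniformly distributed nodes on a flat torus $\R^d/\Lambda$. Suppose that the edge probability satisfies $p\le 1/2$ and $np/\log n\to\infty$, and let $d_*=nh_2(p)/\log(np)$, where $h_2$ is the binary entropy. If $d\ge(2+\epsilon)d_*$, then for all lattices outside a set of vanishing Haar measure, the entropy is within $1/n$ bits of that of the Erd\H os--R\'enyi (ER) ensemble, and the total variation distance between the ensembles tends to zero. If $d\le(1-\epsilon)d_*$, this distance tends to one on every closed manifold of non-negative Ricci curvature. For fixed $p$, a typical flat torus therefore loses its geometry in dimension of order $n/\log n$, whereas the square torus and the sphere need dimension about $n^3$. For fixed $p$, $d\to\infty$ and $d=o(n/\log n)$, the entropy on a typical torus is $(1+o(1))\,nd\log(n/\sqrt d)$, which is asymptotically the maximum over all these manifolds. The factor of two between the threshold bounds remains open.
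\end{abstract}

\section{Introduction}

Among all ensembles of graphs with $n$ nodes and edge probability $p$, the Erd\H os--R\'enyi (ER) ensemble $G(n,p)$ has the largest entropy. A hard random geometric graph (RGG), in which random points are joined when they are close, has less, because the geometry makes its edges dependent. The missing entropy measures how much of the geometry can be seen in the graph. It is then natural to ask which geometries lose the least entropy, and how many dimensions they need before the loss becomes negligible.

Baker and Dettmann \cite{BD} studied the entropy for fixed $n$ as the dimension $d$ grows. With uniform nodes, the square torus $\R^d/\Z^d$ reaches the ER entropy and the cube does not, and they ask which other geometries have the ER limit. At the other extreme, with $d$ fixed and $n\to\infty$, the entropy on the square torus is asymptotic to $dn\log n$ for a fixed connection range of at most $1/4$ \cite{VCB}.

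When $n$ and $d$ grow together, the question is usually posed as one of testing for geometry. On the sphere with fixed $p$, the RGG becomes indistinguishable from $G(n,p)$ at $d\asymp n^3$ \cite{BDER}. The threshold $(np\log(1/p))^3$ has recently been established over wide ranges of vanishing $p$ \cite{DMSWX,HMS}. On the square torus with fixed $p$ the threshold is again $n^3$, up to logarithmic factors \cite{BGPS}. For the $L_\infty$ distance on that torus, Bangachev and Bresler \cite{BBinf} place it between $n$ and $n^{3/2}$, also up to logarithmic factors. How the threshold behaves in other homogeneous spaces is a question raised in \cite{BGPS}.

The square torus is one point in the space of flat tori $\R^d/\Lambda$, and this space carries a natural probability measure. We keep the uniform nodes, the Euclidean distance and the hard connection rule, and change only the lattice. Let $p\le1/2$ and $d_*=nh_2(p)/\log(np)$. Our contributions are:
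\begin{enumerate}
\item Proving that, when $np/\log n\to\infty$, the RGG on a typical flat torus has the ER entropy up to $o(1)$ bits as soon as $d\ge(2+\epsilon)d_*$ (Theorem \ref{thm:high}).
\item Proving that, when $np\to\infty$ and $d\le(1-\epsilon)d_*$, the RGG is distinguishable from $G(n,p)$ on every closed manifold of non-negative Ricci curvature (Theorem \ref{thm:ricci}). This class contains all spheres and all flat tori.
\item Deriving the entropy $(1+o(1))\,nd\log(n/\sqrt d)$ on a typical flat torus for fixed $p$, $d\to\infty$ and $d=o(n/\log n)$, and showing that it is asymptotically maximal in this class (Theorem \ref{thm:low}).
\item Showing that, for fixed $p$, $d\to\infty$ and $d\le n$, polynomials of low degree in the edges do not detect the geometry of a typical flat torus (Corollary \ref{cor:degree}).
\end{enumerate}

The closest earlier work is that of Bangachev and Bresler on random algebraic graphs \cite{BBalg}. They join two elements of a large finite group according to a random connection set with independently chosen members. They find a threshold governed by entropy, together with evidence of computational hardness. In our setting the connection set is a metric ball, and all of its randomness lies in the fewer than $d^2$ parameters of the lattice. As in \cite{BBN,LR,BBalg}, we reveal one node at a time, which reduces the problem to the autocorrelation of the connection set. The main new step is a super-exponential tail bound for this autocorrelation. It extends the Poisson approximation for points of a random lattice, which goes back to Rogers \cite{Rog56} and was developed in \cite{Sod,Kim}. Theorem \ref{thm:ricci} follows the principle of the $\epsilon$-net argument in \cite{BBinf}, with the heat flow in place of a net.

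Section 2 gives the definitions. Section 3 proves the tail bound, using a lemma on rational subspaces which is proved in the Appendix. Section 4 locates the threshold, Section 5 treats the dimensions below it, and Section 6 concludes.

\section{Preliminaries}

Throughout, $\log$ is to base 2, $\ln$ is the natural logarithm, and $h_2(p)=-p\log p-(1-p)\log(1-p)$. We write $|S|$ for the volume of a set $S$. A closed manifold is a compact connected Riemannian manifold without boundary.

\begin{definition}
Let $\Omega$ be a closed manifold with distance $\rho$ and normalised volume $\nu$. The hard RGG ensemble $\graph(\Omega,n,p)$ is obtained by drawing $X_1,\dots,X_n$ independently from $\nu$ and setting the edge indicators to $x_{ij}=\I(\rho(X_i,X_j)\le r_0)$. The connection range $r_0$ is chosen so that $\Pp(x_{12}=1)=p$.
\end{definition}

\begin{definition}
The entropy of an ensemble $\graph$ of labelled graphs is $H(\graph)=-\sum_g\Pp(g)\log\Pp(g)$.
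\end{definition}

Since every edge has probability $p$, the deficit $\binom n2h_2(p)-H(\graph)$ is the relative entropy of $\graph$ with respect to $G(n,p)$. If it tends to zero, then so does the total variation distance $\TV(\graph,G(n,p))$, by Pinsker's inequality.

\begin{definition}
A random flat torus is $\T_\Lambda=\R^d/\Lambda$, where $\Lambda$ is drawn from the $SL_d(\R)$-invariant (Haar) probability measure on lattices of covolume one. A property holds for a `typical' flat torus if its probability tends to one in the limit under consideration.
\end{definition}

The lattice is fixed before the graph is drawn. Its randomness is not counted in $H(\graph)$, and a test for geometry may depend on it.

We always assume $0<p\le1/2$, and we set
\begin{equation}
\Delta=np,\qquad d_*=\frac{nh_2(p)}{\log\Delta}.
\end{equation}
For $\Delta\ge2$ we have the elementary inequalities
\begin{equation}\label{eq:elem}
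p\log(1/p)\le h_2(p)\le2p\log(1/p),\qquad \log n\le2\log\Delta\,\log(1/p).
\end{equation}

Finally, we recall the mean value formula for random lattices. A subspace $U\subseteq\R^K$ is rational if it is spanned by integer vectors. If $\dim U=m$, let $M_U$ be a $K\times m$ matrix whose columns form a basis of $U\cap\Z^K$. It maps $(\R^d)^m$ to $(\R^d)^K$. The formula of Siegel and Rogers \cite{Sie,Rog55,Sch} states that, for $K<d$ and Borel $F\ge0$,
\begin{equation}\label{eq:rogers}
\E\sum_{v\in\Lambda^K}F(v)=\sum_{U\subseteq\R^K\text{ rational}}\ \int_{(\R^d)^{\dim U}}F(M_Ux)\,dx,
\end{equation}
where the zero subspace contributes $F(0)$.

\section{Decorrelation on a Random Flat Torus}

Let $A\subset\T_\Lambda$ be the metric ball about the origin with $|A|=p$, so that $x_{ij}=\I_A(X_i-X_j)$. Put $\phi=p-\I_A$, and define the autocorrelation
\begin{equation}
R(z)=\int_{\T_\Lambda}\phi(y)\phi(y+z)\,dy=|A\cap(A+z)|-p^2.
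\end{equation}
The radius of $A$ depends on $\Lambda$, so we also use the centred ball $B\subset\R^d$ of volume $V=-\ln(1-p)$ and its image $A_0\subset\T_\Lambda$. Note that $V\le\sqrt p<1$. The aim of this section is the following estimate.

\begin{proposition}\label{prop:decor}
Let $d$, $p$ and $u$ vary so that $0<u\le\min(p,1/d)$ and
\[
k:=\frac{d\log(1/p)}{\log^2(1/u)}\to\infty .
\]
Then a typical flat torus satisfies $|A\triangle A_0|\le u$ and
\begin{equation}
\big|\{z\in\T_\Lambda:|R(z)|>u\}\big|\le k^{-(1/2-o(1))d}.
\end{equation}
\end{proposition}

\subsection{Moments of Lattice Point Counts}

Let $N(y)$ be the number of points of $y+\Lambda$ in $B$, so that $A_0=\{N\ge1\}$. Given $\Lambda$, let $y_1,\dots,y_s,z$ be independent and uniform on $\T_\Lambda$. For each `site' $\alpha=(i,b)\in\{1,\dots,s\}\times\{0,1\}$, put $N_\alpha=N(y_i+bz)$.

Given non-negative integers $\mathbf l=(l_\alpha)$ with sum $K$, assign $l_\alpha$ of the coordinates of $\R^K$ to the site $\alpha$. Let $T$ be the $K\times(s+1)$ matrix with row $(e_i,b)$ for each coordinate at the site $(i,b)$. Let $U_{\mathbf l}$ be its column space.

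For a rational subspace $U\subseteq\R^K$ of dimension $m$, write $a_1,\dots,a_K$ for the rows of $M_U$, and set
\begin{equation}
w(U)=\int_{(\R^d)^m}\prod_{i=1}^K\I_B(a_ix)\,dx .
\end{equation}
We call $U$ \emph{simple} if its rows are non-zero and no two are proportional. We call coordinate $i$ \emph{free} if $e_i\in U$, or equivalently if $a_i$ is not in the span of the other rows.

Write $(N)_j=N(N-1)\cdots(N-j+1)$, and define the Charlier polynomials $C_l$ by
\begin{equation}\label{eq:charlier}
(N)_j=\sum_{l=0}^j\binom jlV^{j-l}C_l(N).
\end{equation}
Their joint moments would vanish if the $N_\alpha$ were independent Poisson variables of mean $V$. To bound the actual moments we need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:sub}
There is an absolute constant $C_0$, and there are numbers $\lambda(U)\ge1$ attached to the non-zero rational subspaces of $\R^K$, with the following properties.
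\begin{enumerate}
\item[(i)] For $d\ge4$, we have $w(U)\le d^K\lambda(U)^{-d/2}$.
\item[(ii)] For $x\ge1$, at most $(2x)^{C_0K\log(2K)}$ subspaces have $\lambda(U)\le x$.
\item[(iii)] If $U$ is simple, has no free coordinate and has dimension $m$, then
\[
\lambda(U)\ge\lambda_m:=\max\left\{\frac98,\ \frac m{16\log(2m)}\right\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:moment}
Suppose that $d\to\infty$, that $K=o(d/\log d)$, and that $l_{(i,0)}+l_{(i,1)}\ge1$ for $1\le i\le s$. Then
\begin{equation}
0\le\E\prod_\alpha C_{l_\alpha}(N_\alpha)\le\lambda_s^{-(1/2-o(1))d}.
\end{equation}
\end{lemma}

\begin{proof}
We first include the random shifts in (\ref{eq:rogers}); see \cite{AGH} for a formula with one shift. Let $m_0=\dim U_{\mathbf l}$, and choose $M\in GL_K(\Z)$ whose first $m_0$ columns form a basis of $U_{\mathbf l}\cap\Z^K$. The integer matrix $M^{-1}T$ has $m_0$ independent rows followed by zero rows. It therefore maps $(y,z)$ to a uniform point of $\T_\Lambda^{m_0}\times\{0\}$. Unfolding the integral over this point, and then applying (\ref{eq:rogers}), gives
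\begin{equation}\label{eq:affine}
\E\sum_{v\in\Lambda^K}F(T(y,z)+v)
=\E\int_{(\R^d)^{m_0}}\sum_{v\in\Lambda^{K-m_0}}F(M(x,v))\,dx
=\sum_{U\supseteq U_{\mathbf l}}\int F(M_Ux)\,dx .
\end{equation}

Let $F$ be the indicator that all $K$ points lie in $B$ and that points at the same site are distinct. If $U\supseteq U_{\mathbf l}$, any linear relation among the rows of $M_U$ also holds among the rows of $T$. So no row is zero, and two proportional rows must be equal and belong to the same site. In that case the integral in (\ref{eq:affine}) vanishes, and otherwise it equals $w(U)$. Hence
\begin{equation}
\E\prod_\alpha(N_\alpha)_{l_\alpha}=\sum_{U\supseteq U_{\mathbf l}\text{ simple}}w(U).
\end{equation}

Let $\kappa(\mathbf l)$ be the part of this sum coming from subspaces with no free coordinate, with $\kappa(\mathbf 0)=1$. Under the hypothesis of the lemma, these subspaces have dimension at least $s$. Put $t=C_0K\log(2K)=o(d)$. Since $\lambda_m$ is non-decreasing, Lemma \ref{lem:sub} and a dyadic decomposition give
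\begin{equation}\label{eq:kappa}
\kappa(\mathbf l)\le d^K\sum_{i\ge0}(2^{i+2}\lambda_s)^t(2^i\lambda_s)^{-d/2}
\le2d^K4^t\lambda_s^{\,t-d/2}=\lambda_s^{-(1/2-o(1))d}.
\end{equation}
The same estimate with $9/8$ in place of $\lambda_s$ shows that $\kappa(\mathbf l')$ is finite for every $\mathbf l'\le\mathbf l$.

If the set of free coordinates of $U$ is $\Phi$, then $U=\R^\Phi\oplus U'$, where $U'$ has no free coordinate, and $w(U)=V^{\#\Phi}w(U')$. Moreover, $U$ is simple and contains $U_{\mathbf l}$ exactly when $U'$ is simple and contains $U_{\mathbf l'}$, where $\mathbf l'$ counts the remaining coordinates. Therefore
\[
\E\prod_\alpha(N_\alpha)_{l_\alpha}=\sum_{\mathbf l'\le\mathbf l}\kappa(\mathbf l')\prod_\alpha\binom{l_\alpha}{l'_\alpha}V^{l_\alpha-l'_\alpha},
\]
and likewise for all smaller multi-indices. By (\ref{eq:charlier}), the joint Charlier moments satisfy the same triangular system. So $\E\prod_\alpha C_{l_\alpha}(N_\alpha)=\kappa(\mathbf l)$, and (\ref{eq:kappa}) completes the proof.
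\end{proof}

\subsection{Tail of the Autocorrelation}

\begin{proof}[Proof of Proposition \ref{prop:decor}]
Set
\[
\ell=\log(1/u),\qquad J=\left\lceil\frac{20\ell}{\log(1/p)}\right\rceil,\qquad s=2\left\lceil\frac k{\log k}\right\rceil .
\]
The hypotheses give $\ell\ge\log d$ and $\ell\ge\log(1/p)$. It follows that $d\to\infty$ and $u\to0$, and that eventually
\begin{equation}\label{eq:params}
V^J\le u^{10},\qquad s\ell\le k\ell\le d,\qquad sJ=O\left(\frac d{\ell\log k}\right)=o\left(\frac d{\log d}\right).
\end{equation}
We approximate $f=p-\I_{A_0}=\I(N=0)-e^{-V}$ by the truncated inclusion--exclusion series
\[
f_J=\sum_{j=1}^J\frac{(-1)^j}{j!}\big((N)_j-V^j\big).
\]

The Bonferroni inequalities give $|f-f_J|\le\binom N{J+1}+V^{J+1}$. Counting pairs of subsets by the size of their union, we have
\[
\binom N{J+1}^2=\sum_{i=0}^{J+1}\frac{(N)_{J+1+i}}{(i!)^2\,(J+1-i)!},
\]
where the coefficients sum to at most $2$. Since $\frac12\ln\frac98>\frac1{20}$, equation (\ref{eq:charlier}) and Lemma \ref{lem:moment} for a single site give $\E(N)_j\le V^j+2^je^{-d/20}$ for $j\le2J+2$. Both $J$ and $\ell$ are $o(d)$, so $\E\|f-f_J\|_2^2=O(u^{10})$, with the norm taken in $L^2(\T_\Lambda)$. By Markov's inequality, a typical torus has
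\begin{equation}\label{eq:trunc}
\|f-f_J\|_2\le u^4 .
\end{equation}

Next let $R_J(z)=\int f_J(y)f_J(y+z)\,dy$. By (\ref{eq:charlier}), $f_J$ is a linear combination of $C_1(N),\dots,C_J(N)$ whose coefficients have absolute sum at most $e^2$. Lemma \ref{lem:moment}, with $K\le2sJ$, gives
\[
\E\int R_J(z)^s\,dz=\E\prod_{i=1}^sf_J(y_i)f_J(y_i+z)\le e^{4s}\lambda_s^{-(1/2-o(1))d}.
\]
Here $\lambda_s=k^{1-o(1)}$, and any factor $2^{O(d)}$ is $k^{o(d)}$. As $s$ is even, Markov's inequality shows that a typical torus has
\begin{equation}\label{eq:RJ}
\int R_J(z)^s\,dz\le k^{-(1/2-o(1))d}.
\end{equation}

Suppose that (\ref{eq:trunc}) and (\ref{eq:RJ}) hold. Since $(\int f_J)^2=\int R_J$, Jensen's inequality and (\ref{eq:params}) give $|\int f_J|\le k^{-d/(6s)}\le u^4$ for large $k$. The sets $A$ and $A_0$ are nested, so
\[
\|\phi-f\|_2^2=|A\triangle A_0|=\left|\int f\right|\le2u^4 .
\]
Thus $\|\phi-f_J\|_2\le2u^2$, and the Cauchy--Schwarz inequality gives $|R-R_J|\le u/2$ everywhere once $u$ is small. The set where $|R|>u$ therefore has volume at most $(2/u)^s\int R_J^s$. By (\ref{eq:params}) we have $(2/u)^s\le4^d$, and the result follows from (\ref{eq:RJ}).
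\end{proof}

\section{RGG Entropy in High Dimensions}

In this section $n\to\infty$, and both $d$ and $p\le1/2$ may depend on $n$. Table \ref{tab:main} collects the results of this section and the next.

\begin{table}[h]
\centering\small
{\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}\hline
Geometry & Density & Dimension & $H(\graph)$ & Theorem\\ \hline
Typical $\T_\Lambda$ & $np\gg\log n$ & $d\ge(2+\epsilon)d_*$ & $\binom n2h_2(p)-o(1)$ & \ref{thm:high}\\
$\mathrm{Ric}\ge0$ & $np\to\infty$ & $d\le(1-\epsilon)d_*$ & $\le(1-\epsilon+o(1))\binom n2h_2(p)$ & \ref{thm:ricci}\\
$\mathrm{Ric}\ge0$ & $p$ fixed & $1\ll d\ll n/\log n$ & $\le(1+o(1))\,nd\log(n/\sqrt d)$ & \ref{thm:low}\\
Typical $\T_\Lambda$ & $p$ fixed & $1\ll d\ll n/\log n$ & $(1+o(1))\,nd\log(n/\sqrt d)$ & \ref{thm:low}\\ \hline
\end{tabular}}
\caption{Entropy of hard RGGs with uniform nodes and $p\le1/2$.}
\label{tab:main}
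\end{table}

\subsection{Convergence to $G(n,p)$ on Typical Flat Tori}

\begin{theorem}\label{thm:high}
Fix $\epsilon>0$. Suppose that $p\le1/2$, $np/\log n\to\infty$ and $d\ge(2+\epsilon)d_*$. Then for a typical flat torus, the ensemble $\graph=\graph(\T_\Lambda,n,p)$ satisfies
\begin{equation}
0\le\binom n2h_2(p)-H(\graph)\le\frac1n .
\end{equation}
In particular, $\TV(\graph,G(n,p))\to0$.
\end{theorem}

\begin{proof}
We may assume $\epsilon\le1$. Apply Proposition \ref{prop:decor} with $u=(nd)^{-5}$. The resulting $k$ is increasing in $d$, and $d_*\le n$, so (\ref{eq:elem}) gives
\[
k\ge\frac{d_*\log(1/p)}{100\log^2n}\ge\frac{\Delta}{400\log^3\Delta}.
\]
Hence a typical torus has
\begin{equation}\label{eq:zeta}
\zeta:=|\{z:|R(z)|>u\}|\le\Delta^{-(1/2-o(1))d}\le2^{-(1+\epsilon/3)nh_2(p)}.
\end{equation}
Fix such a torus.

For $i<j$, let $q_{ij}$ be the probability that $x_{ij}=1$ given $X_1,\dots,X_{j-1}$ and $x_{1j},\dots,x_{i-1,j}$. Order the pairs first by $j$ and then by $i$. The conditioning determines all earlier edges, so the chain rule gives $H(\graph)\ge\sum_{i<j}\E h_2(q_{ij})$. We have $\E q_{ij}=p$, and the relative entropy between Bernoulli laws with parameters $q$ and $p$ is at most $(q-p)^2/(p(1-p)\ln2)$. Therefore
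\begin{equation}\label{eq:chain}
\binom n2h_2(p)-H(\graph)\le\frac3p\sum_{i<j}\E(q_{ij}-p)^2 .
\end{equation}

The sets $X_1+A,\dots,X_{i-1}+A$ partition the torus into cells, one for each possible pattern of membership. Let $S$ be the cell containing $X_j$. Under the conditioning, $X_j$ is uniform on $S$, so $p-q_{ij}=|S|^{-1}\int_S\phi(y-X_i)\,dy$. Since $X_i$ is uniform and independent of $S$,
\begin{equation}\label{eq:cell}
\E(q_{ij}-p)^2=\E\left[\frac1{|S|^2}\int_S\int_SR(y-y')\,dy\,dy'\right]\le u+\E\min\left(1,\frac\zeta{|S|}\right).
\end{equation}

Put $\delta=\epsilon/6$, and call a pattern light if it has at most $(1+\delta)np$ ones. There are at most $2^{nh_2(\min\{(1+\delta)p,1/2\})}\le2^{(1+\delta)nh_2(p)}$ light patterns, by concavity of $h_2$. The edges at node $j$ are independent Bernoulli variables of mean $p$, so the pattern of $S$ is light except with probability $e^{-\delta^2np/3}$. Given $X_1,\dots,X_{i-1}$, each cell is selected with probability equal to its volume. Each light cell thus contributes at most $\zeta$ to the last expectation in (\ref{eq:cell}). Using (\ref{eq:zeta}) and $np/\log n\to\infty$, we obtain
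\[
\E(q_{ij}-p)^2\le u+e^{-\delta^2np/3}+2^{-\delta nh_2(p)}\le3n^{-5}
\]
for large $n$. Substituting in (\ref{eq:chain}) proves the theorem.
\end{proof}

\begin{remark}
For $d<n/2$, there are at most $(4en/d)^{nd}$ geometric graphs on $n$ points of Euclidean space $\R^d$ \cite{MM,VCB}. When $d=O(n/\log n)$ this number is $2^{o(n^2)}$. So for fixed $p$, a typical flat torus reaches the ER entropy in a dimension where every node distribution on the cube or the sphere has a vanishing fraction of it.
\end{remark}

\subsection{Non-Convergence to $G(n,p)$ under Non-Negative Ricci Curvature}

Let $\Omega$ be a closed $d$-dimensional manifold with $\mathrm{Ric}\ge0$. Write $\nu_r(y)$ for the measure of the ball of radius $r$ about $y$. Let $P_t(x,y)$ be the density with respect to $\nu$ of the semigroup generated by the Laplace--Beltrami operator. We use four standard facts.
\begin{enumerate}
\item[(a)] Bishop--Gromov comparison \cite{Pet}: $\nu_{r'}(y)\le(r'/r)^d\nu_r(y)$ for $r'\ge r$.
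\item[(b)] The Li--Yau inequality \cite{LY}: for $t<t'$,
\[
P_t(x,y)\le P_{t'}(x,y')\,(t'/t)^{d/2}\exp\left(\frac{\rho(y,y')^2}{4(t'-t)}\right).
\]
\item[(c)] Laplacian comparison \cite{Pet}, in integrated form: $\int\rho(y,x')^2P_t(x,y)\,d\nu(y)\le\rho(x,x')^2+2dt$.
\item[(d)] Heat kernel concentration \cite[Ch.~5]{BGL}: under $P_t(x,y)\,d\nu(y)$, a 1-Lipschitz function exceeds its mean by more than $a>0$ with probability at most $e^{-a^2/(4t)}$.
\end{enumerate}
We describe the graph by giving noisy node positions and then correcting the edges which they predict. Define the increasing function $\psi(x)=(1+x)\log(1+x)-x\log x$. It satisfies $\psi(x)\le\log(e(1+x))$, and $\psi(x)=O(x\log(2/x))$ for $x\le1$.

\begin{lemma}\label{lem:heat}
Let $\sigma>0$ and $n^{-3}/p\le\eta\le1/3$, and put $\beta=2\sigma^2+\sigma\sqrt{8\ln(1/\eta)}$. A graph $G$ drawn from $\graph(\Omega,n,p)$ satisfies
\begin{equation}
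-\log\Pp(G)\le\frac{nd}2\log\left(1+\frac d{\sigma^2}\right)+\Xi,
\end{equation}
where $\Xi$ is a non-negative random variable with
\begin{equation}\label{eq:Xi}
\E\,\Xi\le n(d+2\beta+3\log n+1)+\binom n2\Big[h_2(3\eta p)+p\,\psi(e^\beta-1+3\eta)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Put $t=(\sigma r_0/d)^2$ and $r_1=r_0(1+\beta/d)$. Draw $Y_i$ from $P_t(X_i,\cdot)$, independently for each node. The $Y_i$ are then independent with law $\nu$. Let $Y_i^*=Y_i$ if $\nu_{r_1}(Y_i)\ge n^{-3}$, and otherwise let $Y_i^*$ be a blank symbol.

Apply (b) with $t'=t+r_0^2/d$, and integrate over $y'$ in the ball of radius $r_0$ about $y$. This gives
\[
P_t(x,y)\le(1+d/\sigma^2)^{d/2}\,e^{d/4}/\nu_{r_0}(y).
\]
By (a), $\nu_{r_0}(y)\ge e^{-\beta}\nu_{r_1}(y)$. So the conditional law of $Y_i^*$ given $X_i$ has density at most $W$ with respect to its marginal law, where $W=(1+d/\sigma^2)^{d/2}e^{d/4+\beta}n^3$ away from the blank symbol. At the blank symbol we take $W=1/\pi_0$, with $\pi_0$ its probability. Since $G$ is a function of the $X_i$, Bayes' rule gives
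\[
-\log\Pp(G)\le\sum_{i=1}^n\log W(Y_i^*)-\log\Pp(G\mid Y^*).
\]
As $\pi_0\log(1/\pi_0)\le1$, it remains to bound $H(G\mid Y^*)$ by the last term of (\ref{eq:Xi}).

Condition on positions with $\rho(X_1,X_2)\le r_0$. Using (c) in each variable, the mean of $\rho(Y_1,Y_2)$ is at most $\sqrt{r_0^2+4dt}\le r_0(1+2\sigma^2/d)$. The function $\rho$ is $\sqrt2$-Lipschitz on $\Omega\times\Omega$, which also has $\mathrm{Ric}\ge0$. By (d), $\rho(Y_1,Y_2)>r_1$ with probability at most $\eta$.

Let $x'_{12}$ be the indicator that neither $Y_1^*$ nor $Y_2^*$ is blank and that $\rho(Y_1,Y_2)\le r_1$. The previous paragraph and (a) give
\[
\Pp(x_{12}=1,\,x'_{12}=0)\le\eta p+2n^{-3}\le3\eta p,\qquad\Pp(x'_{12}=1)\le e^\beta p .
\]
Hence $a=\Pp(x_{12}=x'_{12}=1)$ is at most $p$, and $b=\Pp(x_{12}=0,\,x'_{12}=1)$ is at most $p(e^\beta-1+3\eta)$. Writing $x_{12}=x_{12}(1-x'_{12})+x_{12}x'_{12}$, we get
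\[
H(x_{12}\mid x'_{12})\le h_2(3\eta p)+(a+b)\,h_2\left(\frac a{a+b}\right)\le h_2(3\eta p)+p\,\psi(e^\beta-1+3\eta),
\]
because $(a+b)h_2(a/(a+b))=a\psi(b/a)$ increases in both $a$ and $b$. Summing over all pairs completes the proof.
\end{proof}

\begin{theorem}\label{thm:ricci}
Fix $\epsilon\in(0,1)$. Suppose that $p\le1/2$, $np\to\infty$ and $d\le(1-\epsilon)d_*$. Then, uniformly over closed $d$-dimensional manifolds $\Omega$ with $\mathrm{Ric}\ge0$, the ensemble $\graph=\graph(\Omega,n,p)$ satisfies
\begin{equation}
H(\graph)\le(1-\epsilon+o(1))\binom n2h_2(p),\qquad\TV(\graph,G(n,p))\to1 .
\end{equation}
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:heat} with $\sigma^2=\log(1/p)/\log\Delta$ and $\eta=1/\log\Delta$. By (\ref{eq:elem}) we have $d/\sigma^2\le2\Delta$, so
\[
\frac{nd}2\log\left(1+\frac d{\sigma^2}\right)\le(1-\epsilon+o(1))\binom n2h_2(p).
\]
Also $\beta=o(\log(1/p))$, which implies $\psi(e^\beta-1+3\eta)=o(\log(1/p))$. Indeed, along a subsequence where $p$ is bounded away from zero, the argument of $\psi$ tends to zero. Along one where $p\to0$, we use the bound $O(1+\beta)$. Finally, $h_2(3\eta p)=o(h_2(p))$, and $d+\log n=o(nh_2(p))$ by (\ref{eq:elem}). Thus $\E\,\Xi=o(n^2h_2(p))$, and taking expectations gives the entropy bound.

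By Markov's inequality, $\graph$ gives probability $1-o(1)$ to the set of graphs $g$ with $-\log\Pp(g)\le(1-\epsilon/2)\binom n2h_2(p)$. This set has at most $2^{(1-\epsilon/2)\binom n2h_2(p)}$ elements. Under $G(n,p)$ the edge count concentrates, so all but $o(1)$ of the mass lies on graphs of probability $2^{-(1+o(1))\binom n2h_2(p)}$. The same set therefore has probability $o(1)$ under $G(n,p)$.
\end{proof}

Theorems \ref{thm:high} and \ref{thm:ricci} differ by a factor of two. The loss occurs in (\ref{eq:chain}), where the position of the last node has to supply the entropy of all $n-1$ of its edge indicators, although the average share of a node is half of this. We have not been able to remove it.

\begin{conjecture}
Theorem \ref{thm:high} holds for $d\ge(1+\epsilon)d_*$.
\end{conjecture}

\section{RGG Entropy in Lower Dimensions}

\subsection{The Maximum Entropy below the Threshold}

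Well below the threshold, the two methods agree to leading order.

\begin{theorem}\label{thm:low}
Fix $p\in(0,1/2]$, and suppose that $d\to\infty$ and $d=o(n/\log n)$. Then, uniformly over closed $d$-dimensional manifolds $\Omega$ with $\mathrm{Ric}\ge0$,
\begin{equation}
H(\graph(\Omega,n,p))\le(1+o(1))\,nd\log\frac n{\sqrt d},
\end{equation}
and a typical flat torus has $H(\graph(\T_\Lambda,n,p))=(1+o(1))\,nd\log(n/\sqrt d)$.
\end{theorem}

\begin{proof}
Note that $\log(n/\sqrt d)\ge\frac12\log n$. For the upper bound, put $x=n/d$, and use Lemma \ref{lem:heat} with $\eta=x^{-2}$ and $\sigma=1/(x\log^2x)$. Then $\beta=O(1/(x\log^{3/2}x))$, so the square bracket in (\ref{eq:Xi}) is $O(1/x)$. This gives
\[
H(\graph)\le nd\log(n/\sqrt d)+O(nd\log\log n+n\log n),
\]
as required.

For the lower bound, define
\[
\tau(z)=|A\triangle(A+z)|=2\big(p(1-p)-R(z)\big),\qquad Z_\delta=\{z\in\T_\Lambda:\tau(z)\le\delta\}.
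\]
The function $\tau$ is continuous, even and subadditive. Let $S_j$ be the cell containing $X_{j+1}$ in the partition generated by $X_1+A,\dots,X_j+A$. The chain rule and Jensen's inequality give
\begin{equation}\label{eq:lower}
H(\graph)\ge\sum_{j<n}\E\log\frac1{|S_j|}\ge-\sum_{j<n}\log\E|S_j|,
\qquad
\E|S_j|=\int(1-\tau(z))^j\,dz\le|Z_\delta|+e^{-\delta j}.
\end{equation}

To bound $|Z_\delta|$, we use three properties of a typical torus. First, Proposition \ref{prop:decor} with $u=1/d$ gives
\begin{equation}\label{eq:Zp}
|Z_{p/2}|\le d^{-(1/2-o(1))d}.
\end{equation}
Second, a central section of $B$ has $(d-1)$-dimensional volume at most $2$, so $\tau(z)\le|B\triangle(B+z)|+2u\le4\|z\|+2u$. Thus $\tau(z)\le p/4$ whenever $\|z\|\le c:=p/20$. Third, $\Lambda$ has no non-zero vector shorter than $\sqrt d/10$. This follows from (\ref{eq:rogers}) with $K=1$, since the volume of a ball of that radius tends to zero.

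Let $\delta\le p/4$, and choose a maximal $c$-separated subset of $Z_\delta$. The open balls of radius $c/2$ about its points are disjoint, lie in $Z_{p/2}$, and have volume $d^{-(1/2+o(1))d}$. By (\ref{eq:Zp}) there are at most $d^{o(d)}$ such points. Translates by these points of the set $Q=Z_{2\delta}\cap\{\|z\|\le c\}$ cover $Z_\delta$, so $|Z_\delta|\le d^{o(d)}|Q|$.

Fix $\gamma\in(0,1/3)$ and let $m=\lfloor d^\gamma\rfloor$. The $m$-fold sum $Q+\dots+Q$ lies in $Z_{2m\delta}$. It also lies in the ball of radius $mc$, which embeds in the torus. The Brunn--Minkowski inequality therefore gives $|Z_{2m\delta}|\ge m^d|Q|$, and so
\[
|Z_\delta|\le(2m)^{-(1-o(1))d}\,|Z_{2m\delta}|,
\]
uniformly in $\delta\le p/4$. Iterating for as long as the index on the right is at most $p/2$, and then using (\ref{eq:Zp}), we obtain
\[
|Z_\delta|\le(4m\delta/p)^{(1-o(1))d}\,d^{-(1/2-o(1))d}.
\]

Now take $\delta=d\ln n/(\gamma n)$, which tends to zero. For $j\ge\gamma n$ we have $e^{-\delta j}\le n^{-d}$, and hence
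\[
-\log\E|S_j|\ge d\big(\log(n/\sqrt d)-\gamma\log n-o(\log n)\big)\ge(1-2\gamma-o(1))\,d\log(n/\sqrt d).
\]
The other terms in (\ref{eq:lower}) are non-negative. Summing over $j$ and letting $\gamma\to0$ proves the theorem.
\end{proof}

\subsection{Failure of Subgraph Counts}

For fixed $p$, signed triangles detect the geometry of the sphere up to the threshold \cite{BDER}. On a typical flat torus, counts of small subgraphs can fail even when almost all of the ER entropy has been lost.

\begin{corollary}\label{cor:degree}
Fix $p\in(0,1/2]$, and let $d\to\infty$ with $d\le n$. For a typical flat torus, uniformly over polynomials $\Theta$ of degree at most $\sqrt d/\log^3n$ in the edge indicators,
\[
\big|\E_{\graph}\Theta-\E_{G(n,p)}\Theta\big|\le o(1)\sqrt{\mathrm{Var}_{G(n,p)}\Theta}.
\]
\end{corollary}

\begin{proof}
Proposition \ref{prop:decor} with $u=2^{-\sqrt d/\log d}$ gives $\int R^2\le2u^2$. The operator norm $\omega$ of convolution with $\phi$ satisfies $\omega^4\le\int R^2$, by Parseval's identity. For a non-empty edge set $F$, conditioning on all nodes except the two ends of one edge shows that $|\E_\graph\prod_{ij\in F}(x_{ij}-p)|\le\omega$. After division by $(p(1-p))^{\#F/2}$, these products are orthonormal under $G(n,p)$. By the Cauchy--Schwarz inequality, a polynomial of degree at most $L$ satisfies
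\[
\big|\E_{\graph}\Theta-\E_{G(n,p)}\Theta\big|^2\le2u\left(\frac{n^2}{p(1-p)}\right)^{L}\mathrm{Var}_{G(n,p)}\Theta .
\]
The prefactor tends to zero for $L\le\sqrt d/\log^3n$.
\end{proof}

\section{Conclusion}

All flat tori of a given dimension are locally isometric, but the dimension at which their RGGs reach the ER ensemble depends strongly on the lattice. For $p\le1/2$ and $np/\log n\to\infty$, we have shown that for a typical lattice this dimension lies, to leading order, between $d_*$ and $2d_*$. No closed manifold of non-negative Ricci curvature with uniform nodes improves on it by more than a factor of $2+o(1)$. For fixed $p$ and $1\ll d\ll n/\log n$, typical flat tori maximise the entropy in this class to leading order.

Several questions remain. The first is the constant in the threshold, and with it the entropy when $d$ is comparable to $d_*$. The second is the range $np=O(\log n)$, where nodes of unusually high degree obstruct the proof of Theorem \ref{thm:high}. Our proof is also non-constructive, and it would be interesting to find an explicit family of lattices which behaves like a typical one. Finally, Theorem \ref{thm:ricci} says nothing about negative curvature, and we do not know how few dimensions a hyperbolic manifold needs to reach the ER entropy.

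\appendix
\section{Rational Subspaces}

Here we prove Lemma \ref{lem:sub}. Let $U\subseteq\R^K$ be rational of dimension $m\ge1$, and let $a_1,\dots,a_K$ be the rows of $M_U$. Define
\begin{equation}\label{eq:lambda}
\lambda(U)=\sup_{c_1,\dots,c_K\ge0}\ e^{\,m-\sum_ic_i}\det\left(\sum_ic_i\,a_i^Ta_i\right).
\end{equation}
This does not depend on the choice of $M_U$. It is a form of the $D$-optimality criterion from experimental design, and the greedy step in Section A.2 is borrowed from that subject \cite{Wynn}.

Choose a set $I$ of $m$ rows for which the square submatrix $M_I$ has the largest absolute determinant $D\ge1$, and put $b_i=a_iM_I^{-1}$. The matrix with rows $b_i$ still has column space $U$. Its rows in $I$ are the standard basis vectors, and all its entries lie in $[-1,1]$ by Cramer's rule. Its rows belong to the lattice $\Gamma=\Z^mM_I^{-1}$, which contains $\Z^m$ with index $D$. In particular, every non-zero entry has absolute value at least $1/D$. Replacing $a_i$ by $b_i$ divides the determinant in (\ref{eq:lambda}) by $D^2$. Taking $c$ to be the indicator of $I$ shows that
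\begin{equation}\label{eq:D}
\lambda(U)\ge D^2\ge1 .
\end{equation}

\subsection{The Volume Bound}

Let $r$ be the radius of $B$. For every $c\ge0$ we have $\I_B(y)\le\exp\big(\frac{cd}2(1-\|y\|^2/r^2)\big)$. Apply this to row $i$ with weight $c_i$, evaluate the Gaussian integral, and optimise the weights. The result is
\[
w(U)\le\theta^m\lambda(U)^{-d/2},\qquad\theta=(2\pi er^2/d)^{d/2}.
\]
Stirling's formula gives $\theta\le V\sqrt{\pi d}\,e^{1/(6d)}\le d$ for $d\ge4$. This proves (i).

\subsection{Counting Subspaces}

Suppose that $\lambda(U)\le x$. Start with $c$ equal to the indicator of $I$, and write $\Sigma=\sum_ic_ib_i^Tb_i$, which is initially the identity. While some row has $b_i\Sigma^{-1}b_i^T\ge2$, increase its weight by $1/2$. By the matrix determinant lemma, each step multiplies the expression in (\ref{eq:lambda}) by at least $2e^{-1/2}>1.2$. The process therefore stops, having selected $h\le\min(K,4\log x)$ distinct rows. Let $E$ be their span. The final $\Sigma$ preserves $E$ and is the identity on $E^\perp$. So every row lies within distance $\sqrt2$ of $E$.

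We now count the data which determine $U$.
\begin{itemize}
\item There are at most $2^K$ choices of $I$, at most $x$ choices of $D$, and at most $K+1$ choices of $h$.
\item There are at most $D^{2K}$ choices of $\Gamma$, as one sees from the Hermite normal form of its dual.
\item The cube $[-1,1]^m$ contains at most $3^mD$ points of $\Gamma$. So there are at most $3^{Kh}D^K$ choices of the selected vectors, and these determine $E$.
\item The ball of radius $\sqrt m$ in $E$ is covered by at most $(3\sqrt m)^h$ unit balls with centres in $E$. Every row lies within $\sqrt3$ of one of these centres. Two such points near the same centre and in the same coset of $\Z^m$ differ by an integer vector of $\ell_1$ norm at most $12$. This leaves at most $(3\sqrt K)^hD(2K+1)^{12}$ choices for each of the $K$ rows.
\end{itemize}
Since $D^2\le x$ and $h\le4\log x$, the product of these counts is at most $(2x)^{C_0K\log(2K)}$ for an absolute constant $C_0$. This proves (ii).

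\subsection{Subspaces without Free Coordinates}

Let $U$ be simple with no free coordinate. Then the supports of the rows $b_i$ with $i\notin I$ cover $\{1,\dots,m\}$. Choose a minimal subfamily with this property, consisting of $t$ rows. By minimality, each chosen row has a non-zero coordinate at which the other chosen rows vanish. After reordering coordinates, the chosen rows are
\[
(\alpha_je_j,\ v_j)\in\R^t\times\R^{m-t},\qquad0<|\alpha_j|\le1,\qquad j=1,\dots,t.
\]
Each $v_j$ is non-zero because $U$ is simple, and the supports of the $v_j$ cover all $m-t$ remaining coordinates. Hence
\begin{equation}\label{eq:support}
\sum_{j=1}^t\|v_j\|^2\ge\frac{\max(t,m-t)}{D^2}\ge\frac m{2D^2}.
\end{equation}

Let $q$ be the number of $\alpha_j$ which are not integers. The projection of $\Gamma/\Z^m$ to the first $t$ coordinates contains the direct sum of the cyclic groups generated by the $\alpha_j$ modulo $1$. It follows that $2^q\le D$.

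Put $c_j=1/2$ if $\alpha_j=\pm1$, and $c_j=1/(2q)$ otherwise. Give weight $c_j$ to the $j$th chosen row and weight $1-c_j$ to the basis row $e_j$. Give weight $1$ to the other basis rows and weight $0$ to all remaining rows. The weights sum to $m$. With $\mu_j=1-c_j+c_j\alpha_j^2\le1$, taking a Schur complement gives
\[
\lambda(U)\ge D^2\prod_j\mu_j\,\det\left(\mathrm{Id}+\sum_j\frac{c_j(1-c_j)}{\mu_j}\,v_j^Tv_j\right)
\ge D^2\prod_j\mu_j\left(1+\frac{\sum_j\|v_j\|^2}{4\log(2D)}\right).
\]
Here we used $\det(\mathrm{Id}+S)\ge1+\operatorname{tr}S$ for positive semidefinite $S$, and $\max(q,1)\le\log(2D)$.

If $D=1$, then every $\mu_j$ equals $1$, and (\ref{eq:support}) gives $\lambda(U)\ge1+m/8$. If $D\ge2$, then $\lambda(U)\ge4$ by (\ref{eq:D}). In either case $\lambda(U)\ge9/8$. Finally, we always have $\prod_j\mu_j\ge1/2$, so $\lambda(U)\ge m/(16\log(2D))$. Using this when $D\le m$, and (\ref{eq:D}) when $D>m$, gives $\lambda(U)\ge m/(16\log(2m))$. This proves (iii). \qed

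\end{document}
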